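\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Exact medoids in almost linear time for every norm:\\
a tight smoothed analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bandit algorithms find the medoid of $n$ points in almost linear time, provided that the average distances of the points are well separated. We show that a little noise in the data can replace this assumption. Take arbitrary points in the Euclidean unit ball of $\R^d$, add Gaussian noise of variance $\sigma^2$ to each coordinate, and measure distances in an arbitrary unknown norm. Our algorithm \texttt{Med-fit} finds the exact medoid with $\tilde O(n(d+\sigma^{-2}))$ distance evaluations in expectation. It is correct with high probability on every input. A matching lower bound shows that the smoothed complexity of the problem is $\tilde\Theta(n\min\{n,\,d+\sigma^{-2}\})$ once $d$ is at least polylogarithmic in $n$. On samples from any log-concave distribution, the same algorithm uses $\tilde O(nd^2)$ evaluations.
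\end{abstract}

\section{INTRODUCTION}

The medoid of a data set is the member whose average distance to the rest is least. It serves as a cluster centre when the centre has to be an actual observation, or when the natural distance is not Euclidean. Brute force finds it with a quadratic number of distance evaluations. On the line, selection finds it in linear time \cite{hoare}. Bagaria, Kamath, Ntranos, Zhang and Tse \cite{meddit} set out to get close to linear time in high dimension and for general distances.

Approximate medoids can be found by sampling \cite{indyk,rand}. For the exact medoid, the general-purpose algorithms all make assumptions about the average distances themselves. \texttt{TOPRANK} \cite{toprank} uses $\tilde O(n^{5/3})$ evaluations if these averages do not pile up near their minimum. \texttt{trimed} \cite{trimed} uses $n^{3/2}2^{\Theta(d)}$ evaluations on i.i.d.\ points if, near the medoid, the density is bounded above and below and the average distance grows quadratically. \texttt{Med-dit} \cite{meddit} treats the points as arms of a bandit. It uses $O(n\log n)$ evaluations when the gaps between the medoid and the other points are comparable to the fluctuations of a single distance. Correlated Sequential Halving \cite{corrsh} improves on it by comparing points against common references, and its guarantee again depends on the gaps. These bandit bounds are far from linear even for Gaussian samples on a line (Example~\ref{ex:line}). Baharav and Tse \cite{corrsh} also point out the lack of lower bounds beyond $\Omega(n)$ in their setting.

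Some particular norms can be handled through coordinates. The $\ell_1$ medoid is computable in near-linear time (see \cite{abboud}). Multipole methods \cite{fmm} evaluate Euclidean distance sums to high accuracy, at a cost exponential in $d$. The Euclidean geometric median, which need not be a data point, can be approximated to high accuracy in nearly linear time \cite{geomed}, but this does not identify the medoid \cite{trimed}.

We make no assumption on the gaps. We work instead in the smoothed model of Spielman and Teng \cite{st}: an adversary chooses the norm and the points, and the points are then perturbed by noise of size $\sigma$. We determine the number of distance evaluations needed in this model, up to logarithmic factors. For $d\ge C\log^3 n$ it is
\[
n\cdot\min\{n,\ d+\sigma^{-2}\}.
\]
The upper bound holds in every dimension and is attained by an algorithm we call \texttt{Med-fit}. It sees only distances between data points, knows neither the norm nor $\sigma$, and spends $O(d)$ arithmetic operations per evaluation. It is thus almost linear whenever $d$ and $1/\sigma$ are $n^{o(1)}$. We know of no earlier running-time guarantee of this kind, even for the Euclidean norm. The lower bound holds also for algorithms that see the coordinates and may evaluate the norm anywhere.

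The reason for the upper bound is that near ties can only occur in a way that makes them cheap to resolve. Suppose that $a$ points have average distance within $\gamma$ of the best, and let $\kappa\approx\sqrt d+1/\sigma$. Each of these points contributes to the average distance of all the others. We show that this forces most of them into a ball of radius about $r=\kappa n\gamma/a$. We also show that their rows of the distance matrix are, on average, within $\kappa\gamma$ per entry of a matrix of rank $d+1$. After a row is fitted to $O(d)$ fully evaluated rows, the residual has variance about $r\kappa\gamma$. Accuracy $\gamma$ then takes $r\kappa/\gamma=\kappa^2n/a$ samples per point. The total is $\kappa^2 n$, whatever $a$ and $\gamma$ are. The two geometric facts (Lemmas~\ref{lem:excess} and~\ref{lem:cluster}) use no smoothness or curvature of the norm.

The algorithmic components have precedents. The outer loop is successive elimination \cite{evendar}. Control variates have been used in bandits \cite{chen,verma}, and low-rank predictions have been used to find the best row of a score matrix \cite{zhou,tolochinsky}, in the second case with valid confidence intervals. Our fit is the Widrow--Hoff rule, analysed as in \cite{clw}. The idea that a few uniformly sampled rows explain most other rows appears in \cite{uniform,lplowrank}. Lemma~\ref{lem:excess} is in the spirit of winner-gap arguments in smoothed analysis \cite{bv}.

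Section~\ref{sec:prob} sets up the model. Section~\ref{sec:alg} describes and analyses \texttt{Med-fit}, and Section~\ref{sec:lower} proves the lower bound. Appendix~\ref{app:meddit} takes up the suggestion in \cite{meddit} that high dimension helps \texttt{Med-dit}, and proves a version of it for norms such as $\ell_1$ and $\ell_2$.

\section{PROBLEM FORMULATION}\label{sec:prob}

Let $\|\cdot\|$ be a norm on $\R^d$, and write $|\cdot|$ for the Euclidean norm. For distinct points $x_1,\dots,x_n$ put
\[
d_{i,j}=\|x_i-x_j\|,\qquad
f(z)=\frac1n\sum_{j\in[n]}\|z-x_j\|,\qquad
\mu_i=f(x_i)=\frac1n\sum_{j\in[n]} d_{i,j}.
\]
We call $(d_{i,j})_{j\in[n]}$ the \emph{row} of $i$. The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural, and $\tilde O,\tilde\Theta$ hide powers of $\log n$.

\begin{definition}[The medoid problem]
Let $\mu^*=\min_i\mu_i$ and $\Delta_i=\mu_i-\mu^*$. A medoid is an index $i$ with $\Delta_i=0$. The task is to find one, given an oracle for $d_{i,j}$. We write $M$ for the number of oracle calls, counted with repetition.
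\end{definition}

\subsection{The Perturbation Model}

In the \emph{$\sigma$-smoothed model}, $x_i=a_i+\sigma\xi_i$. The $a_i$ are arbitrary vectors with $|a_i|\le1$, and the $\xi_i$ are independent standard Gaussian vectors. The norm and the $a_i$ are fixed before the noise is drawn.

We use only one property of this model: contracting a set slightly towards a point does not reduce its probability by much.

\begin{definition}[Stability]\label{def:stable}
Let $\kappa\ge2$, $K\ge1$ and $\eta=n^{-8}$. Independent random points $x_1,\dots,x_n$ with densities on $\R^d$ are \emph{$(\kappa,K)$-stable} if there is a compact convex set $\Omega$ such that, for every $i$, we have $\P(x_i\notin\Omega)\le\eta$ and
\begin{equation}\label{eq:stable}
\P(x_i\in B)\le K\,\P\big(x_i\in z+s(B-z)\big)+\eta
\end{equation}
for all Borel sets $B$, all $z\in\Omega$ and all $s\in[1-1/\kappa,1]$.
\end{definition}

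The definition does not involve the norm. Call the sets $z+s(B-z)$ allowed in \eqref{eq:stable} \emph{copies} of $B$. If a set $T$ contains $m$ disjoint copies of $B$, then averaging \eqref{eq:stable} over them gives
\begin{equation}\label{eq:pack}
\P(x_i\in B)\le \frac Km\,\P(x_i\in T)+\eta .
\end{equation}
The following is proved in Appendix~\ref{app:stable}.

\begin{proposition}\label{prop:stable}
The points are $(\kappa,K)$-stable in each of these cases.
\begin{enumerate}
\item[(a)] The $\sigma$-smoothed model, with $\kappa=C(\sqrt d+\sigma^{-1}+\sqrt{\log n})\sqrt{\log n}$ and $K=e$.
\item[(b)] I.i.d.\ samples from a log-concave density, with $\kappa=2d+16\log n$ and $K=2e$.
\item[(c)] Independent samples from densities that are supported on a common convex body and lie between $\delta_0>0$ and $\delta_1$ on it, with $\kappa=2d$ and $K=2\delta_1/\delta_0$.
\end{enumerate}
\end{proposition}

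\subsection{Limits of the Best-Arm Reduction}

Suppose that a random distance from each point is sub-Gaussian about its mean with parameter $\tau$. The guarantee for \texttt{Med-dit} \cite[Theorem~1]{meddit} is that, with probability $1-o(1)$, it finds the medoid with at most
\begin{equation}\label{eq:meddit}
\sum_{i\in[n]}\min\Big\{\frac{24\tau^2\log n}{\Delta_i^2},\ 2n\Big\}
\end{equation}
evaluations. Noise alone does not make this quantity small.

\begin{example}\label{ex:line}
Take $n$ standard Gaussian points on the line, so that $\tau=\Theta(1)$. Let $m=\lceil n^{3/4}\rceil$. With high probability the $m$ central points lie in an interval of length $O(m/n)$, on which $f$ has slope $O(m/n)$. Their gaps are $O(n^{-1/2})$, so \eqref{eq:meddit} is $\Omega(n^{7/4})$.

Common references help only in part. Let $i$ be within $\sqrt n$ ranks of a medoid $i^*$, and let $J$ be uniform in $[n]$. Then $d_{i,J}-d_{i^*,J}$ has standard deviation $\Theta(d_{i,i^*})$ and mean $O(d_{i,i^*}/\sqrt n)$. So $\sqrt n$ points each have a ratio of variance to squared gap of order at least $n$.
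\end{example}

\section{ALGORITHM}\label{sec:alg}

Set $q=64(d+1)$ and $L=\log(2n^3)$. The basic step is a \emph{trial}. It receives a set $U\subseteq[n]$ with $|U|>q$, a sample size $N$ and an accuracy $\alpha$, and tries to estimate $\mu_i$ to within $\alpha$ for many $i\in U$.

The trial draws a \emph{pivot} $p$ uniformly from $U$ and evaluates its row. Let $H$ consist of the $\lceil|U|/2\rceil$ members of $U$ nearest to $p$, and let $r=\max_{i\in H}d_{i,p}>0$. For $i\in H$ put
\[
y_i(j)=d_{i,j}-d_{p,j},
\]
so that $|y_i(j)|\le r$ by the triangle inequality. The trial then draws \emph{landmarks} $\ell_1,\dots,\ell_q$ independently and uniformly from $H$ and evaluates their rows. This gives the vectors
\[
\phi(j)=\big(y_{\ell_1}(j),\dots,y_{\ell_q}(j)\big),\qquad
\bar\phi=\frac1n\sum_{j\in[n]}\phi(j),\qquad |\phi(j)|\le r\sqrt q .
\]
For each $i\in H$, it draws $J_1,\dots,J_N$ independently and uniformly from $[n]$. Starting from $w_1=0\in\R^q$, it computes
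\[
e_t=y_i(J_t)-\ip{w_t}{\phi(J_t)},\qquad
w_{t+1}=\mathrm{Proj}\Big(w_t+\frac{e_t\,\phi(J_t)}{qr^2}\Big),
\]
where $\mathrm{Proj}$ is the projection onto the Euclidean unit ball. The estimate of $\mu_i$ is
\[
\hat\mu_i=\mu_p+\frac1N\sum_{t=1}^N\big(e_t+\ip{w_t}{\bar\phi}\big).
\]
The point $i$ is \emph{certified} if
\begin{equation}\label{eq:test}
N\alpha\ge 8Lr\sqrt q\qquad\text{and}\qquad \sum_{t=1}^Ne_t^2\le\frac{N^2\alpha^2}{4L}.
\end{equation}
The trial \emph{succeeds} if at least $|U|/4$ points are certified. It uses at most $(q+1)n+|U|N$ evaluations and $O(d)$ arithmetic operations per evaluation.

Algorithm~\ref{alg:medfit} uses trials inside an elimination scheme. We call an iteration of the outer loop a \emph{phase}, and an iteration of the while loop a \emph{block}.

\begin{algorithm}[t]
\caption{\texttt{Med-fit}}\label{alg:medfit}
\begin{algorithmic}[1]
\STATE $A\gets[n]$; $\gamma\gets$ the least integer power of $2$ that is at least $2\max_jd_{1,j}$.
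\LOOP
  \STATE $U\gets A$; $\alpha\gets\gamma/8$.
  \WHILE{$U\ne\emptyset$}
    \FOR{$N=N_0,2N_0,4N_0,\dots$, where $N_0=\lceil qn/|U|\rceil$,}
      \IF{$N\ge n$}
        \STATE Evaluate the rows of all $i\in U$ and set $\hat\mu_i=\mu_i$.
        \STATE If $U=A$, \textbf{return} a minimiser of $\mu_i$ over $A$. Otherwise set $U\gets\emptyset$ and \textbf{break}.
      \ELSE
        \STATE Run a trial on $(U,N,\alpha)$ with fresh randomness.
        \STATE If it succeeds, store $\hat\mu_i$ for the certified points, remove them from $U$, and \textbf{break}.
      \ENDIF
    \ENDFOR
  \ENDWHILE
  \STATE $A\gets\{i\in A:\hat\mu_i\le\min_{k\in A}\hat\mu_k+2\alpha\}$; $\gamma\gets\gamma/2$.
\ENDLOOP
\end{algorithmic}
If the number of evaluations ever reaches $n^2$, stop and use brute force.
\end{algorithm}

\begin{theorem}\label{thm:upper}
On any $n\ge2$ distinct points of any metric space, and for any value of its parameter $d$, \texttt{Med-fit} returns a medoid with probability at least $1-1/n$, and $M\le2n^2$. If the points are $(\kappa,K)$-stable in $\R^d$, then for every norm
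\[
\E[M]\le CK\,n\,(d+\kappa^2)\log^5n .
\]
\end{theorem}

By Proposition~\ref{prop:stable}, in the $\sigma$-smoothed model
\[
\E[M]=O\big(n(d+\sigma^{-2}+\log n)\log^6n\big).
\]
If a distance costs $O(d)$ operations, as for the Euclidean norm on a real RAM with square roots, the expected running time is $\tilde O(nd(d+\sigma^{-2}))$.

For log-concave samples, and for densities on a convex body with $\delta_1/\delta_0=O(1)$, we get $\E[M]=\tilde O(nd^2)$. This includes the uniform distribution on a cube, for which the guarantee of \texttt{trimed} is $n^{3/2}2^{\Theta(d)}$.

\begin{remark}
If coordinates are available and the norm can be evaluated anywhere, one can add the noise oneself. Take arbitrary points in the Euclidean unit ball, $\varepsilon\le1$ and $\sigma=\varepsilon/(\sqrt d+2\sqrt{\log n})$. With $\tilde O(nd/\varepsilon^2)$ expected evaluations one obtains, with high probability, the exact medoid of a data set in which each point has moved by Euclidean distance at most $\varepsilon$.
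\end{remark}

The proof uses the near-medoids $\cC_\gamma$, the \emph{dispersion} $D$ and the \emph{excess} $\cE$, defined by
\[
\cC_\gamma=\{i:\Delta_i\le\gamma\},\qquad
D(S)=\min_{z\in\R^d}\sum_{i\in S}\|x_i-z\|,\qquad
\cE=\mu^*-\min_{z\in\Omega}f(z).
\]
Note that $D$ is monotone under inclusion, and that $\cE\ge0$ if all points lie in $\Omega$. We first bound the cost of a trial in terms of $D$ and $\cE$, and then bound these two quantities.

\subsection{Analysis of a Trial}

In this subsection the points are fixed.

\begin{lemma}\label{lem:valid}
In any metric space, given the pivot and the landmarks, the probability that a given $i\in H$ is certified and has $|\hat\mu_i-\mu_i|>\alpha$ is at most $2e^{-L}$.
\end{lemma}

\begin{proof}
The conditional mean of $e_t$ given $J_1,\dots,J_{t-1}$ is $\bar e_t=\mu_i-\mu_p-\ip{w_t}{\bar\phi}$. Hence $N(\hat\mu_i-\mu_i)=\sum_t(e_t-\bar e_t)$.

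We may assume the first condition in \eqref{eq:test}, which does not depend on the $J_t$. Put $\lambda=2L/(N\alpha)$. Since $|e_t|\le2r\sqrt q$, we have $|\lambda e_t|\le1/2$. The inequality $\exp(u-u^2)\le1+u$ for $|u|\le1/2$ gives
\[
\E\big[\exp(\pm\lambda e_t-\lambda^2e_t^2)\mid J_1,\dots,J_{t-1}\big]\le1\pm\lambda\bar e_t\le\exp(\pm\lambda\bar e_t).
\]
So $\exp\big(\pm\lambda\sum_t(e_t-\bar e_t)-\lambda^2\sum_te_t^2\big)$ has mean at most $1$ for both signs. By Markov's inequality, except with probability $2e^{-L}$,
\[
N|\hat\mu_i-\mu_i|\le\lambda\sum_te_t^2+\frac L\lambda .
\]
If $i$ is certified, each term on the right is at most $N\alpha/2$.
\end{proof}

\begin{lemma}\label{lem:trial}
Let the distances come from a norm on $\R^d$, and let all points lie in $\Omega$. If $U\subseteq\cC_\gamma$, $\alpha=\gamma/8$ and
\begin{equation}\label{eq:Nstar}
N\ge N^*:=\frac{CL\,D(\cC_\gamma)}{|U|}\Big(\frac{\gamma+\cE}{\gamma^2}+\frac{\sqrt d}{\gamma}\Big),
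\end{equation}
then the trial succeeds with probability at least $3/4$.
\end{lemma}

\begin{proof}
Write $\beta=\gamma+\cE$.

\emph{The pivot.} By the triangle inequality, $\sum_{i\in U}d_{i,p}$ has mean at most $2D(U)$. At least $|U|/2$ of its terms are at least $r$. So $r\le32D(\cC_\gamma)/|U|$ with probability at least $7/8$. Fix such a pivot. For $C$ large enough, \eqref{eq:Nstar} gives
\begin{equation}\label{eq:Nbig}
N\alpha^2\ge2^{14}Lr\beta,\qquad N\alpha\ge8Lr\sqrt q .
\end{equation}

\emph{The rows are close to a subspace.} Let $z\in\Omega$ be the centroid of the points in $H$. Let $u_j$ be a subgradient of $\|\cdot-x_j\|$ at $z$. For $i\in H$ put
\[
b_i(j)=d_{i,j}-\|z-x_j\|-\ip{u_j}{x_i-z}.
\]
Then $0\le b_i(j)\le2\|x_i-z\|\le4r$. The linear term averages to zero over $i\in H$. Hence the average of $b_i(j)$ over $H\times[n]$ is
\[
\frac1{|H|}\sum_{i\in H}\mu_i-f(z)\le\beta .
\]
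Write $|y|_n^2=\frac1n\sum_jy(j)^2$. It follows that the average of $|b_i|_n^2$ over $H$ is at most $4r\beta$. Also, $y_i-b_i\in\R^n$ is a fixed affine function of $x_i$. So these vectors lie in a common subspace of dimension at most $d+1$.

\emph{The landmarks explain a random row.} Let $\ell_0$ be uniform in $H$ and independent of the landmarks. Let $P$ be the matrix of the orthogonal projection of $\R^{q+1}$ onto
\[
\Big\{v:\ \sum_{s=0}^qv_s\,(y_{\ell_s}-b_{\ell_s})=0\Big\}.
\]
Then $\operatorname{tr}(I-P)\le d+1$. The indices $\ell_0,\dots,\ell_q$ are exchangeable, so $\E[1-P_{00}]\le1/64$, and $\P(P_{00}<1/2)\le1/32$.

Each row of $P$ lies in the subspace above, so $\sum_sP_{0s}y_{\ell_s}=\sum_sP_{0s}b_{\ell_s}$. Multiplication by $P$ does not increase the Frobenius norm. By exchangeability again,
\[
\E\Big|\sum_{s=0}^qP_{0s}y_{\ell_s}\Big|_n^2
=\frac1{q+1}\,\E\sum_{s'=0}^q\Big|\sum_{s=0}^qP_{s's}b_{\ell_s}\Big|_n^2
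\le\E|b_{\ell_0}|_n^2\le4r\beta .
\]
When $P_{00}\ge1/2$, put $w^*=-(P_{01},\dots,P_{0q})/P_{00}$ and $g(j)=y_{\ell_0}(j)-\ip{w^*}{\phi(j)}$. Since $\sum_sP_{0s}^2=P_{00}$, we have $|w^*|^2=(1-P_{00})/P_{00}\le1$. Since $g=P_{00}^{-1}\sum_sP_{0s}y_{\ell_s}$,
\begin{equation}\label{eq:resid}
\E\big[|g|_n^2\,\one\{P_{00}\ge1/2\}\big]\le16r\beta .
\end{equation}

\emph{The online fit competes with $w^*$.} Consider the run for $i=\ell_0$, and put $g_t=g(J_t)$. We have $\ip{\phi(J_t)}{w_t-w^*}=g_t-e_t$, and the projection does not increase the distance to $w^*$. Therefore
\[
qr^2\big(|w_{t+1}-w^*|^2-|w_t-w^*|^2\big)\le2e_tg_t-e_t^2\le2g_t^2-\tfrac12e_t^2 .
\]
Summing gives $\sum_te_t^2\le4\sum_tg_t^2+2qr^2$.

The $J_t$ are independent of $\ell_0,\dots,\ell_q$. By \eqref{eq:resid} and Markov's inequality, with probability at least $15/16$ we have both $P_{00}\ge1/2$ and $\sum_tg_t^2\le512Nr\beta$. In that case \eqref{eq:Nbig} gives
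\[
\sum_te_t^2\le2048Nr\beta+2qr^2\le\frac{N^2\alpha^2}{4L},
\]
so $\ell_0$ is certified. Thus the expected uncertified fraction of $H$ is at most $1/16$, and it exceeds $1/2$ with probability at most $1/8$. Adding the probability of a bad pivot proves the lemma.
\end{proof}

\subsection{The Geometry of Near Ties}

In this subsection the points are $(\kappa,K)$-stable. The first lemma says that few gaps are much smaller than the excess.

\begin{lemma}\label{lem:excess}
Let $Z=\#\{i:\Delta_i<\cE/\kappa\}$. Then $\E[Z]\le K+1$.
\end{lemma}

\begin{proof}
Fix $i$ and condition on all the other points. They determine the convex function
\[
F(x)=\max_{k\ne i}\ \frac1n\sum_{j\notin\{i,k\}}\big(\|x-x_j\|-d_{k,j}\big).
\]
The distance $d_{i,k}$ cancels in $\mu_i-\mu_k$, so $F(x_i)=\mu_i-\min_{k\ne i}\mu_k$. Hence $F(x_i)\le\Delta_i$, and $F(x_i)<0$ exactly when $i$ is the unique medoid.

Let $z$ minimise $F$ over $\Omega$, and put $\omega=-F(z)$. Neither depends on $x_i$. Whatever $x_i$ is, the $k$-th term in the maximum equals
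\[
f(x)-\mu_k-\frac1n\big(\|x-x_i\|+\|x-x_k\|-d_{i,k}\big)\le f(x)-\mu^* .
\]
Minimising over $x\in\Omega$ shows that $\omega\ge\cE$. So $\Delta_i<\cE/\kappa$ implies that $\omega>0$ and that $x_i$ lies in $B=\{F<\omega/\kappa\}$.

Suppose $\omega>0$, and let $s=1-1/\kappa$. For $x\in B$, convexity gives
\[
F\big(z+s(x-z)\big)\le-\omega/\kappa+sF(x)<0 .
\]
Apply \eqref{eq:stable} and remove the conditioning:
\[
\P(\Delta_i<\cE/\kappa)\le K\,\P(i\text{ is the unique medoid})+\eta .
\]
The events on the right are disjoint for different $i$. Summing over $i$ finishes the proof.
\end{proof}

The second lemma says that many near-medoids must lie close together. Scale the norm so that $\Omega$ has diameter $1$, and define the event
\[
G=\{x_i\in\Omega\text{ for all }i,\ \text{ and }d_{i,j}\ge n^{-4}\text{ for all }i\ne j\}.
\]

\begin{lemma}\label{lem:cluster}
For every fixed $\gamma\ge n^{-6}$,
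\[
\E\big[D(\cC_\gamma)\,\one\{G,\ |\cC_\gamma|\ge4\}\big]\le CK\kappa\,n\gamma\log^2n .
\]
\end{lemma}

\begin{proof}
For $i\ne k$, consider moving $x_i$ along the ray from $x_k$, to the position $x_k+t(x_i-x_k)$ with $t\ge0$. The difference $\mu_i-\mu_k$ becomes
\[
h(t)=\frac1n\sum_{j\notin\{i,k\}}\big(\|x_k+t(x_i-x_k)-x_j\|-d_{k,j}\big).
\]
This function is convex and $h(0)=0$. Let $W_{i,k}$ be its right derivative at $t=1$. On $G$ we have $W_{i,k}\le d_{i,k}\le1$.

\emph{Step 1: large dispersion forces large derivatives.} We claim that every $S\subseteq[n]$ with $|S|\ge4$ satisfies
\begin{equation}\label{eq:virial}
D(S)\le\frac{4n}{|S|^2}\sum_{i,k\in S,\ i\ne k}W_{i,k}.
\end{equation}
Choose subgradients $u_{i,j}$ of the norm at $x_i-x_j$, with $u_{j,i}=-u_{i,j}$ and $u_{i,i}=0$. Thus $\ip{u_{i,j}}{x_i-x_j}=d_{i,j}$, and $\ip{u_{i,j}}{v}\le\|v\|$ for all $v$. A directional derivative is at least the pairing with any subgradient. So, with $\Sigma=\sum_{i,k\in S}d_{i,k}$,
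\[
n\sum_{i,k\in S,\ i\ne k}W_{i,k}\ \ge\ \sum_{j\in[n]}\ \sum_{i,k\in S}\ip{u_{i,j}}{x_i-x_k}-\Sigma .
\]
Here $-\Sigma$ compensates for the terms $j=k$.

Since $\ip{u_{i,j}}{x_i-x_k}\ge d_{i,j}-d_{k,j}$, the inner sum is nonnegative for every $j$. We drop the terms with $j\notin S$. For each fixed $k$, antisymmetry gives
\[
\sum_{i,j\in S}\ip{u_{i,j}}{x_i-x_k}=\frac12\sum_{i,j\in S}\ip{u_{i,j}}{x_i-x_j}=\frac\Sigma2 .
\]
So the right side above is at least $(|S|/2-1)\Sigma\ge|S|\Sigma/4$. As $\Sigma\ge|S|D(S)$, this proves \eqref{eq:virial}.

\emph{Step 2: a monotone event.} Let $T_{i,k}^m$ be the event that at most $m$ indices $l\in[n]$ satisfy $\mu_l\le\max\{\mu_i,\mu_k\}$. In any configuration it holds for at most $m^2$ ordered pairs $(i,k)$.

This event persists when $x_i$ moves straight towards $x_k$. Indeed, for $l\notin\{i,k\}$, along the ray we have
\[
\max\{\mu_i,\mu_k\}-\mu_l=h(t)^++\frac1n\Big(t\,d_{i,k}-\|x_k+t(x_i-x_k)-x_l\|\Big)+\text{const}.
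\]
The first term is convex, nonnegative and zero at $t=0$, so it is nondecreasing. The second is nondecreasing by the triangle inequality. Decreasing $t$ therefore cannot increase the number of indices counted.

\emph{Step 3: large derivatives are rare.} Fix $i\ne k$, $m$ and $\theta>0$. Condition on all points other than $x_i$, with $x_k\in\Omega$. Let $B$ be the set of positions of $x_i$ for which
\[
T_{i,k}^m\text{ holds},\qquad|\mu_i-\mu_k|\le\gamma,\qquad W_{i,k}>\theta .
\]
Put $s=(1+2\gamma/\theta)^{-1}$. If $x_i\in B$ and $t\ge1/s$, then
\[
h(t)\ge h(1)+(t-1)W_{i,k}>\gamma,
\]
so $x_k+t(x_i-x_k)\notin B$. Hence the sets $x_k+s^j(B-x_k)$, $j=0,1,\dots$, are pairwise disjoint. By Step~2, $T_{i,k}^m$ holds on all of them.

For $j\le\theta/(2\kappa\gamma)$ we have $s^j\ge1-2\gamma j/\theta\ge1-1/\kappa$. So at least $\theta/(2\kappa\gamma)$ of these sets are copies of $B$. By \eqref{eq:pack}, after removing the conditioning,
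\[
\P\big(G,\ T_{i,k}^m,\ |\mu_i-\mu_k|\le\gamma,\ W_{i,k}>\theta\big)
\le\min\Big\{1,\frac{2K\kappa\gamma}\theta\Big\}\P(T_{i,k}^m)+\eta .
\]
Define
\[
Y_m=\sum_{i\ne k}W_{i,k}^+\,\one\{G,\ T_{i,k}^m,\ |\mu_i-\mu_k|\le\gamma\}.
\]
Integrate the last inequality over $\theta\in(0,1]$ and sum over pairs. Since $\sum_{i\ne k}\P(T^m_{i,k})\le m^2$ and $n^2\eta=n^{-6}\le\gamma$, we get
\[
\E[Y_m]\le CK\kappa\gamma\,m^2\log n .
\]

\emph{Step 4: conclusion.} Suppose $G$ holds and $|\cC_\gamma|\ge4$. Let $m$ be the power of two with $|\cC_\gamma|\le m<2|\cC_\gamma|$. All distinct $i,k\in\cC_\gamma$ satisfy $T_{i,k}^m$ and $|\mu_i-\mu_k|\le\gamma$. So \eqref{eq:virial} gives $D(\cC_\gamma)\le16nY_m/m^2$. Bound this by the sum over the $O(\log n)$ possible values of $m$, and take expectations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
\emph{Correctness.} The brute-force rule gives $M\le2n^2$. Each online fit uses at least one evaluation, so at most $n^2$ fits are started. Call an execution \emph{clean} up to a given time if all estimates certified so far are accurate to within their $\alpha$. By Lemma~\ref{lem:valid}, the whole execution is clean with probability at least $1-2n^2e^{-L}=1-1/n$.

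In a clean execution, each phase starts with $A\subseteq\cC_\gamma$ and with every medoid in $A$. This holds initially because $\gamma$ is at least the diameter of the data. In the elimination step a medoid has $\hat\mu_i\le\mu^*+\alpha\le\min_k\hat\mu_k+2\alpha$, so it is kept. Every point that is kept has $\mu_i\le\mu^*+4\alpha=\mu^*+\gamma/2$. So the invariant is maintained, and the output is a medoid.

\emph{The event $G$ is likely.} We may assume $K(d+\kappa^2)\le n$, since otherwise the bound follows from $M\le2n^2$. Fix $y\in\R^d$, and let $B$ be the open $\|\cdot\|$-ball of radius $n^{-4}$ about $y$. Some $z\in\Omega$ has $\|z-y\|\ge1/2$. The copies $z+s(B-z)$ with $s=1-4jn^{-4}$, for integers $0\le j\le n^4/(4\kappa)$, are disjoint. By \eqref{eq:pack},
\[
\P(x_i\in B)\le4K\kappa n^{-4}+\eta\le5n^{-3}.
\]
Take $y$ to be each of the other points in turn. A union bound gives $\P(G^c)=O(1/n)$. So inputs outside $G$ and executions that are not clean contribute $O(n)$ to $\E[M]$. The brute-force rule at most doubles the count, and we ignore it from now on.

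\emph{Number of blocks.} On $G$ the first value of $\gamma$ lies in $[2n^{-4},4]$. If $\gamma<n^{-5}$, the first condition in \eqref{eq:test} fails for every $N<n$, because $r\ge n^{-4}$. The first block of that phase then evaluates all rows of $A$, and the algorithm returns. Hence all values of $\gamma$ belong to a deterministic geometric progression with $O(\log n)$ terms in $[n^{-6},4]$. Each block removes at least a quarter of $U$, so each phase has $O(\log n)$ blocks.

\emph{Cost of a block.} Fix an input in $G$, and consider a block that starts while the execution is clean, so that $U\subseteq\cC_\gamma$. Since $|U|N_0\ge qn$, the step with sample size $N$ costs at most $3|U|N$, whether it is a trial or an exact evaluation. There are three cases.
\begin{itemize}
\item If $|U|\le q$, then $N_0\ge n$ and the block costs at most $qn$.
\item If $\gamma<\cE/\kappa$, then $|U|\le Z$. The trials cost at most $6|U|n$ in total, so the block costs at most $7nZ$.
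\item Otherwise $|\cC_\gamma|\ge4$ and $\gamma+\cE\le2\kappa\gamma$. The steps with $N<N^*$ cost $O(|U|N^*)$ in total. From then on the cost bound doubles at each step, while by Lemma~\ref{lem:trial} the chance of going on is at most $1/4$. The conditional expected cost is
\[
O\big(|U|(N_0+N^*)\big)=O\Big(dn+L(\kappa+\sqrt d)\,\frac{D(\cC_\gamma)}\gamma\Big).
\]
\end{itemize}
Sum over blocks and phases, and take the expectation over the input:
\[
\E[M]\le Cn+C\log n\sum_\gamma\Big(dn+n\,\E[Z]+\frac{L(\kappa+\sqrt d)}\gamma\,\E\big[D(\cC_\gamma)\one\{G,|\cC_\gamma|\ge4\}\big]\Big).
\]
By Lemmas~\ref{lem:excess} and~\ref{lem:cluster}, each of the $O(\log n)$ summands is $O(Kn(d+\kappa^2)\log^3n)$.
\end{proof}

\section{LOWER BOUND}\label{sec:lower}

We now give the algorithm more power. It receives the coordinates of the points, and its oracle returns $\|z\|$ for any $z\in\R^d$. Call it \emph{correct} if, for every norm on $\R^d$ and all distinct points, it returns a medoid with probability at least $2/3$. As usual in smoothed analysis, correctness is required on all inputs and cost is measured on perturbed ones. \texttt{Med-fit} is correct in this sense for $n\ge3$.

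\begin{theorem}\label{thm:lower}
There are constants $c,C_0>0$ such that the following holds for all large $n$. Let $m=\min\{n,d+\sigma^{-2}\}$, and suppose $d\ge C_0\log n$ and $m\ge C_0\log^3n$. For every correct algorithm there are a norm and vectors $a_i$ such that, in the $\sigma$-smoothed model,
\[
\E[M]\ge\frac{c\,nm}{\log^3n}.
\]
\end{theorem}

So both terms in $d+\sigma^{-2}$ are needed. With $\sigma\le n^{-1/2}$, brute force is essentially optimal already in dimension $O(\log n)$. With $d\ge n$, it is essentially optimal however large the noise is.

\begin{remark}
The theorem concerns the hardest norm, and particular norms can be easier (Appendix~\ref{app:meddit}). It leaves open the best dependence on $\sigma$ when $d=o(\log n)$.
\end{remark}

The hard norm has a random polytope as its unit ball, in the manner of Nazarov \cite{nazarov}. Each pair of data points has its own facets. The last step is the standard change of measure for bandits \cite{kcg}.

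\begin{proof}
Multiply the points by $R=1/\sigma$, so that $x_i=a_i+\xi_i$ with $|a_i|\le R$. We draw the $a_i$ and the norm at random, independently of the noise. It suffices to bound the average cost over this choice.

\emph{The points.} Let the $a_i$ be independent and uniform on the sphere of radius $R$. Put $\rho=\sqrt{R^2+d}$, so that $\rho^2\ge m$. The directions $x_i/|x_i|$ are independent and uniform. By standard Gaussian and spherical tail bounds, with probability $1-o(1)$ every $|x_i|$ is $\rho+O(\sqrt{\log n})$, and any two directions have inner product $O(\sqrt{\log n/d})$.

For an unordered pair $e=\{j,k\}$, let $\theta_e=(x_j-x_k)/|x_j-x_k|$, with either sign. If $C_0$ is large, then with probability $1-o(1)$ the following hold for all $j\neq k$ and all $e\ne e'$:
\begin{equation}\label{eq:goodx}
\rho\le|x_j-x_k|\le2\rho,\qquad
|\ip{\theta_e}{\theta_{e'}}|\le0.6,\qquad
s_k:=\sum_{l}|x_k-x_l|=\bar s+O\Big(n\rho\sqrt{\tfrac{\log n}m}\Big).
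\end{equation}
Here $\bar s$ is deterministic. The first two statements hold because the Gram matrix of the $x_i/\rho$ is entrywise close to the identity. For the third, replace each $x_i$ by $\rho x_i/|x_i|$, which changes $s_k$ by $O(n\sqrt{\log n})$. Then apply Hoeffding's inequality conditionally on $x_k$, which gives a further error $O(\rho\sqrt{n\log n})$.

\emph{The norm.} Put $t=\sqrt{80\log n}$ and $\lambda=8\log n$. Let $g$ be a standard normal variable, and let $Q(u)=\P(|g|\ge u)/\P(|g|\ge t)$. The usual bounds on Mills' ratio give
\begin{equation}\label{eq:mills}
Q(u)\le \exp\big(-(u^2-t^2)/2\big)\quad\text{and}\quad-Q'(u)\le3t\,Q(u)\qquad\text{for }t\le u\le2t .
\end{equation}
Let $\nu$ be the standard Gaussian measure on $\R^d$ divided by $\P(|g|\ge t)$. Let $\Pi$ be a Poisson process of intensity $2\lambda\nu$, which is a finite set. Give each $v\in\Pi$ a bit, \emph{on} or \emph{off}, and define the norm
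\[
\|z\|=\max\Big\{|z|,\ \max_{v\in\Pi\text{ on}}|\ip vz|\Big\}.
\]
Under the law $\P_0$ the bits are independent and fair. This is the hard distribution.

\emph{The alternatives.} Let $V_e=\{v:|\ip v{\theta_e}|\ge t\}$, so that $\nu(V_e)=1$. Let $V_e^\circ=V_e\setminus\bigcup_{e'\ne e}V_{e'}$ and $F_i=\bigcup_{e\ni i}V_e^\circ$. Every $v$ lies in at most two of the $F_i$. Put
\[
\varepsilon=C_1\log^{3/2}n/\sqrt m,
\]
with $C_1$ chosen below. We take $C_0$ large enough that $\varepsilon\le1/2$. The law $\P_i$ is the same as $\P_0$, except that the bits of $\Pi\cap F_i$ are on with probability $(1-\varepsilon)/2$.

We claim that under $\P_i$ the unique medoid is $i$ with probability $1-o(1)$, uniformly in $i$. Fix points satisfying \eqref{eq:goodx}. If $v\in V_e\cap V_{e'}$, then $|\ip v{\theta_e\pm\theta_{e'}}|\ge2t$ for one of the signs, and $|\theta_e\pm\theta_{e'}|^2\le3.2$. So \eqref{eq:mills} gives
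\[
\nu(V_e\cap V_{e'})\le2Q(t\sqrt{1.25})\le2n^{-10},\qquad\text{hence}\qquad\nu(V_e\setminus V_e^\circ)\le n^{-8}.
\]
Let $\lambda_e=(1-\varepsilon)\lambda$ if $i\in e$, and $\lambda_e=\lambda$ otherwise. The on-points in the disjoint sets $V_e^\circ$ form independent Poisson processes of intensity $\lambda_e\nu$. Extend each of them, using fresh randomness, to a Poisson process $\Pi_e$ of the same intensity on all of $V_e$. With probability $1-o(1)$, no point is added and $\Pi$ misses every $V_e\setminus V_e^\circ$. In that case $\Pi_e$ is exactly the set of on-points in $V_e$.

Let $X_e=\min\{2t,\max_{v\in\Pi_e}|\ip v{\theta_e}|\}$, with $X_e=t$ if $\Pi_e$ is empty. The $X_e$ are independent and lie in $[t,2t]$. The set $\Pi_e$ is empty with probability at most $n^{-4}$, and the maximum exceeds $2t$ with probability at most $\lambda Q(2t)\le n^{-4}$. So with probability $1-o(1)$,
\[
d_{j,k}=|x_j-x_k|\,X_{\{j,k\}}\qquad\text{for all }j\ne k .
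\]

For $u\in(t,2t)$ we have $\P_i(X_e\le u)=\exp(-\lambda_eQ(u))$. Let $\zeta'$ be the mean of $X_e$ when $i\in e$, and $\zeta$ its mean otherwise. By \eqref{eq:mills},
\begin{align*}
\zeta-\zeta'&=\int_t^{2t}\big(\exp(-(1-\varepsilon)\lambda Q)-\exp(-\lambda Q)\big)\,du
\ \ge\ \varepsilon\int_t^{2t}\lambda Q\exp(-\lambda Q)\,du\\
&\ge\frac\varepsilon{3t}\big(\exp(-\lambda Q(2t))-\exp(-\lambda)\big)\ \ge\ \frac\varepsilon{4t}.
\end{align*}
The sum $\sum_{j\ne k}|x_j-x_k|X_{\{j,k\}}$ has mean $\zeta's_i$ for $k=i$, and mean at least $\zeta s_k-2t\rho$ for $k\ne i$. By Hoeffding's inequality, with probability $1-o(1)$ all these sums are within $O(t\rho\sqrt{n\log n})$ of their means. Together with \eqref{eq:goodx}, this gives for every $k\ne i$
\[
n(\mu_k-\mu_i)\ge\frac{\varepsilon(n-1)\rho}{4t}-Ct\,n\rho\sqrt{\frac{\log n}m}.
\]
The constant $C$ does not depend on $C_0$ or $C_1$. The right side is positive for $C_1$ large enough, which proves the claim.

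\emph{Evaluations reveal few bits.} Reveal the points and $\Pi$, keeping only the bits hidden. To answer a query $z$, go through $\Pi$ in decreasing order of $|\ip vz|$ until an on-point is found. Read each bit the first time it is needed. Each query reads at most one new bit that is on. Under $\P_0$ every new bit is fair given the past, so the expected number of bits read is at most $2\E_0[M]$. If $N_i$ counts the bits read in $F_i$, then
\[
\sum_i\E_0[N_i]\le4\,\E_0[M].
\]

\emph{Change of measure.} At least $n-10$ indices $i$ are returned with $\P_0$-probability at most $1/10$. By correctness and the claim, $i$ is returned with $\P_i$-probability at least $1/2$.

The output is a function of the points, $\Pi$, the algorithm's coins and the bits read. The first three have the same law under $\P_0$ and $\P_i$. By the chain rule, the relative entropy of this whole record under $\P_0$ with respect to $\P_i$ is
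\[
-\tfrac12\log(1-\varepsilon^2)\,\E_0[N_i]\le\varepsilon^2\,\E_0[N_i].
\]
By Pinsker's inequality it is at least $2(0.4)^2$ for each of these $n-10$ indices. Summing over them gives $\E_0[M]\ge cn/\varepsilon^2$, as required.
\end{proof}

\clearpage
\appendix
\begin{center}\textbf{\large Appendices}\end{center}

\section{Stability of the Three Models}\label{app:stable}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Let $p$ be the density of $x_i$. A change of variables gives
\[
\P\big(x_i\in z+s(B-z)\big)=\int_Bs^d\,p\big(z+s(x-z)\big)\,dx .
\]
So \eqref{eq:stable} follows if, for each fixed $z$ and $s$,
\begin{equation}\label{eq:ratio}
s^d\,p\big(z+s(x-z)\big)\ge p(x)/K
\end{equation}
for all $x$ outside a set of probability at most $\eta$.

(a) Rescale so that $x_i=a_i+\xi_i$ with $|a_i|\le1/\sigma$. Let $\Omega$ be the Euclidean ball about $0$ of radius $\rho=\sigma^{-1}+\sqrt d+4\sqrt{\log n}$. Gaussian concentration gives $\P(x_i\notin\Omega)\le n^{-8}$.

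Write $s=1-\epsilon$ with $\epsilon\le1/2$, and $x=a_i+\xi$. Using $\log(1-\epsilon)\ge-\epsilon-\epsilon^2$,
\[
\log\frac{s^d\,p(z+s(x-z))}{p(x)}
\ge\epsilon\big(|\xi|^2-d+\ip\xi{a_i-z}\big)-\epsilon^2\Big(d+\frac{|x-z|^2}2\Big).
\]
Fix $z\in\Omega$. Except with probability $n^{-8}$,
\[
|\xi|^2\ge d-C\sqrt{d\log n},\qquad\ip\xi{a_i-z}\ge-C\rho\sqrt{\log n},\qquad|x-z|\le C\rho .
\]
The logarithm is then at least $-C(\epsilon\rho\sqrt{\log n}+\epsilon^2\rho^2)$. This is at least $-1$ if $\epsilon\le1/\kappa$ and $\kappa$ is a large enough multiple of $\rho\sqrt{\log n}$.

(b) Take the upper semicontinuous version of $p$, and translate so that its maximum is at $0$. The set $\Omega=\{x:p(x)\ge e^{-\kappa}p(0)\}$ is compact and convex. Log-concavity gives $\sqrt{p(x)p(0)}\le p(x/2)$. Hence
\[
\P(x_i\notin\Omega)\le e^{-\kappa/2}\int\sqrt{p(x)p(0)}\,dx\le2^de^{-\kappa/2}\le n^{-8}.
\]
For $z\in\Omega$ and $1-1/\kappa\le s\le 1$ we have $p(z+s(x-z))\ge p(x)^sp(z)^{1-s}\ge p(x)/e$. Also $s^d\ge1-d/\kappa\ge1/2$. So \eqref{eq:ratio} holds for all $x$.

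(c) Let $\Omega$ be the body. For $x,z\in\Omega$ the point $z+s(x-z)$ lies in $\Omega$, and $s^d\ge1/2$. This gives \eqref{eq:ratio}.
\end{proof}

\section{When High Dimension Helps \texttt{Med-dit}}\label{app:meddit}

Bagaria et al.\ \cite{meddit} observe that \texttt{Med-dit} does better on high-dimensional data, and conjecture that the cause is the Gaussian-like behaviour of distances there. By Theorem~\ref{thm:lower}, high dimension cannot help for every norm. Lemma~\ref{lem:excess} identifies a class of norms for which it does.

For a standard Gaussian vector $\xi$, the \emph{Dvoretzky dimension} of the norm is
\[
k_*=\Big(\E\|\xi\|\Big/\max_{|z|=1}\|z\|\Big)^2\le d .
\]
For $\ell_p$ with $1\le p\le2$, the maximum is $d^{1/p-1/2}$, and Jensen's inequality gives $\E\|\xi\|\ge d^{1/p}\sqrt{2/\pi}$. So $k_*\ge2d/\pi$ for these norms.

\begin{proposition}
In the $\sigma$-smoothed model, suppose $k_*\ge C(\sigma^{-2}+\log n)$. There is a deterministic $\tau$ such that, with probability $1-o(1)$, all distances between distinct points lie in an interval of length $2\tau$, and the bound \eqref{eq:meddit} for \texttt{Med-dit} is
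\[
O\Big(n\,\frac d{k_*}\,(\sigma^{-2}+\log n)\log^2n\Big).
\]
\end{proposition}

For $\ell_1$ and $\ell_2$ this does not depend on $d$. The hypothesis implies that $\sigma\sqrt d$ is large, so this is the regime in which the noise vectors are longer than the $a_i$. Theorem~\ref{thm:upper} has no such restriction.

\begin{proof}
Rescale the points so that $x_i=a_i+\xi_i$ with $|a_i|\le1/\sigma$. Rescale the norm so that $\max_{|z|=1}\|z\|=1$, and hence $\E\|\xi\|=\sqrt{k_*}$. Put $\tau=C'(\sigma^{-1}+\sqrt{\log n})$ for a large constant $C'$. By Gaussian concentration, with probability $1-o(1)$,
\[
\big|d_{i,j}-\sqrt{2k_*}\big|\le\tau\quad\text{and}\quad\|x_j\|\le\sqrt{k_*}+\tau\qquad\text{for all }i\ne j .
\]
In particular the distances are sub-Gaussian with parameter $\tau$.

The hypothesis gives $\tau\le\sqrt{k_*}/10$. The set $\Omega$ in Appendix~\ref{app:stable}(a) contains $0$, so for large $n$
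\[
\cE\ge\mu^*-f(0)\ge\big((1-1/n)(\sqrt2-0.1)-1.1\big)\sqrt{k_*}\ge\sqrt{k_*}/5 .
\]
The hypothesis also gives $\kappa^2=O(d\log n)$. By Lemma~\ref{lem:excess} and Markov's inequality, with probability $1-o(1)$ all but $\log n$ points have $\Delta_i\ge\sqrt{k_*}/(5\kappa)$. So \eqref{eq:meddit} is at most $2n\log n+600\,n\tau^2\kappa^2\log n/k_*$, which is of the stated order.
\end{proof}

\end{document}
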